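# A Cube-Root Law for Sound Decision Diagrams of Sparse Integer Programs with Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** A sound decision diagram stores every solution of an integer program that lies within $\Delta$ of the optimum, and it may store worse ones. We determine how large it must be when the costs of the $n$ integer variables are independent with densities at most $\phi$. Domains have bounded size. The constraints are arbitrary, except that only $m$ pairs of integer variables are linked by a constraint or through continuous variables. We prove that the near-optimal solutions lie in an expected $\exp O((m\phi^2\Delta^2)^{1/3})$ disjoint product sets. These form a sound diagram with $O(n)$ arcs per set, in which the root selects a set and each set has its own variable order. The exponent is optimal in the worst case up to a constant factor, whereas diagrams that store only near-optimal solutions can need expected size $\exp\Omega((n\phi\Delta)^{1/2})$. For mixed integer linear programs, the diagram can be built from linear relaxations without knowing the optimal value, at the price of adding the integrality gap to $\Delta$ in the bound.

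**Keywords** decision diagrams · mixed integer programming · postoptimality · smoothed analysis

## 1 Introduction

The user of an optimization model often wants to know which decisions can be changed at little cost, and which changes can be combined. Serra and Hooker [22] proposed to answer such questions by compiling all near-optimal solutions into a *sound* decision diagram. Such a diagram may also contain spurious solutions, provided that their cost exposes them. They showed how to minimize it for a given variable order, and they observed large savings over a branching tree.

Their minimization theorem does not say when the smallest diagram is small. Their construction also needs the optimal value in advance, and they leave mixed integer programs for future work. We address these three matters for sparse programs whose costs carry random noise.

Consider the problem

$$\min\{x_1+4x_2+3x_3-x_4 \mid x_1+x_2\le 1,\ x_2+x_3\le 1,\ x_3=x_4,\ x\in\{0,1\}^4\}.$$

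Four of its five feasible solutions arise from the optimum $x=0$ by two independent switches. One sets $x_1=1$ at cost 1, and the other sets $x_3=x_4=1$ at cost 2. We call such a product set a *cell*. For tolerance $\Delta=2$ this cell alone is sound, and its solution of cost 3 is spurious. A cell has a diagram of linear size, however many switches it contains.

Our main result is that few cells suffice. Suppose that domains have bounded size, $m$ pairs of variables interact, and the costs are independent with densities at most $\phi$. Put

$$\lambda=(m\phi^2\Delta^2)^{1/3}.$$

Then an expected $e^{O(\lambda)}$ cells contain all solutions within $\Delta$ of the optimum. No assumption is made on treewidth or on the constraint coefficients. The reason is that a near-tie between two alternatives merely adds a switch. A new cell requires a near-tie among *three* alternatives on one interacting pair, which is much less likely.

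For 0–1 variables with $m\le n$ and $\phi=1$, our upper and lower bounds give the following worst-case expected sizes.

| Tolerance $\Delta$ | Branching tree or exact diagram | Sound diagram |
|---|---|---|
| $n^{-1/2}$ | $\exp\Omega(n^{1/4})$ | $O(n)$ |
| $1$ | $\exp\Omega(n^{1/2})$ | $\exp\Theta(n^{1/3})$ |
| $\delta n$, small fixed $\delta$ | $\exp\Omega(\delta^{1/2}n)$ | $\exp\Theta(\delta^{2/3}n)$ |

Admitting spurious solutions therefore changes the order of the exponent.

Our diagrams are more general than those of [22]: the root selects a cell, and each cell has its own variable order. For 0–1 variables we also examine what this freedom buys. A deterministic diagram loses at most a logarithmic factor in the exponent. A single variable order gives linear size with high constant probability when $\lambda=O(1)$, but it cannot achieve the cube-root law for all mixed integer programs.

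After a review of related work, Section 3 sets up the model. Section 4 defines the cells, Section 5 counts them, and Section 6 computes them. Section 7 proves the lower bounds. Section 8 treats deterministic and ordered diagrams, and Section 9 treats queries and the limits of arbitrary data structures.

## 2 Related Work

Sound diagrams originate with Hadžić and Hooker [13], and Serra and Hooker [22] characterized the smallest ones for a fixed order. Size bounds for decision diagrams usually rest on special structure in the constraints or objective; see the survey [9] and, for mixed integer quadratic problems, [10]. We know of no earlier bound for sound diagrams in terms of sparsity and tolerance alone.

Our cost model is that of Beier and Vöcking [4], who extended the isolation lemma [18] to bound the gap between the best and second-best solutions. Röglin and Teng [20] studied gaps to later solutions, and Friedlander [12] recently obtained sharper stability bounds for Gaussian noise. Those results show that solutions are unlikely to be close in value. We are concerned with tolerances at which very many solutions can be near-optimal.

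Building on Dey, Dubey and Molinaro [11], Borst et al. [7] bounded branch-and-bound trees by $n^{O(\rho)}e^{2\sqrt{2n\gamma}}$, with good probability, for random logconcave 0–1 programs with $\rho$ rows and integrality gap at most $\gamma$. Our algorithm has exponent $O((n\gamma^2)^{1/3})$ when $m=O(n)$ and $\phi=O(1)$. The models are complementary: theirs has few dense random rows, and ours has many sparse adversarial ones.

Several ingredients have precedents. Cells generalize the unrestricted subtrees of Achterberg, Heinz and Koch [1], and our partition resembles Lawler's [15]. Encoding a solution by the places where a predictor errs, and updating the predictor only there, comes from online learning [5, 16]. The picture of near-optimal solutions as independent local changes appears in the physics of glasses [3] and in random optimization [2]. Our lower bounds adapt standard path-splicing arguments, used for expanders in [8, 19]. Exponential ordered diagrams for particular threshold functions appear in [14].

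## 3 Sound Diagrams for Sparse Problems

We consider problems of the form

$$\min_{x\in S_1\times\dots\times S_n} f(x),\qquad f(x)=\sum_{j=1}^n c_jx_j+\sum_{C\in\mathcal C}g_C(x_C). \tag{P}$$

Each $S_j$ is a set of at most $D$ integers, where $D\ge2$. Each *term* $g_C$ is an arbitrary function of the variables in its nonempty *scope* $C$, with values in $\mathbb R\cup\{+\infty\}$. A solution is feasible when $f(x)<\infty$, and we assume that one exists. Let $z^*$ be the optimal value and $S(\Delta)=\{x: f(x)\le z^*+\Delta\}$ the set of *$\Delta$-optimal* solutions.

The *interaction graph* joins two variables when some scope contains both. It has $m$ edges, and every scope is a clique.

In a pure integer program, each constraint is a term with values $0$ and $+\infty$. Thus $m$ is linear in the number of rows when rows have bounded length. In a mixed integer linear program, we group together constraints that are linked by a chain of shared continuous variables. Each group gives one term, namely the least cost of its continuous variables as a function of its integer variables. We assume that the linear relaxation is bounded.

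Throughout, the terms are fixed, and $c_1,\dots,c_n$ are independent with densities at most $\phi$. For example, they may be arbitrary numbers plus normal noise of standard deviation $1/(\phi\sqrt{2\pi})$. Continuous variables need no noise. We write

$$\lambda(\Gamma)=(m\phi^2\Gamma^2)^{1/3},\qquad \lambda=\lambda(\Delta).$$

A *diagram* is an acyclic directed multigraph in which every node lies on a path from a root $r$ to a terminal $t$. Each arc has a real weight and assigns a value to a variable. Each $r$–$t$ path assigns every variable exactly once and thereby represents a solution. It follows that all paths from $r$ to a given node assign the same set of variables. The *size* of a diagram is its number of arcs, which is at least its number of nonterminal nodes.

A diagram is *sound* for tolerance $\Delta$ when the following conditions hold.

- Every $x\in S(\Delta)$ is represented by a path of weight $f(x)$.
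- If a path of weight at most $z^*+\Delta$ represents $x$, then its weight is $f(x)$.

In particular, no $r$–$t$ path weighs less than $z^*$. A sound diagram is *exact* if no $r$–$t$ path weighs more than $z^*+\Delta$. A branching tree for $S(\Delta)$, with its leaves identified, is an exact diagram.

A diagram is *deterministic* if the arcs leaving any node assign distinct values to one variable. It is *ordered* if, in addition, all paths use the same variable order. Ordered sound diagrams with arc weights $c_jx_j$ are those used for integer programs in [22].

## 4 Partition into Cells

A *bounding rule* gives each partial assignment $h$ a value $b(h)\in\mathbb R\cup\{+\infty\}$, measurable in $c$, with three properties.

- **(B1)** $b(h)\le f(x)$ whenever $x$ extends $h$.
- **(B2)** $b(h)\le b(h')$ whenever $h'$ extends $h$.
- **(B3)** $b(h)-\sum_{j\in\operatorname{dom}h}c_jh_j$ does not depend on the costs $c_j$ with $j\in \operatorname{dom}h$.

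One example is the *exact rule*, for which $b(h)$ is the minimum of $f$ over the extensions of $h$. Another is the value of a fixed linear relaxation with $h$ imposed.

List the edges as $e_1,\dots,e_m$ in an order that does not depend on $c$. A *pattern* on $e_k=\{i,j\}$ is a point $p\in S_i\times S_j$. It is *live given $h$* if it is consistent with $h$ and $b(h\cup p)<\infty$. Rank the live patterns by $b(h\cup p)$, breaking ties lexicographically.

Let $\Lambda_k(h)$ consist of the live patterns on the straight line through the best two. If fewer than two are live, let it consist of all live patterns. The remaining live patterns are *exceptions given $h$*. For 0–1 variables, the exceptions are the live patterns ranked third and fourth.

A *history* is a possibly empty sequence

$$H=((k_1,p_1),\dots,(k_s,p_s)),\qquad k_1<\dots<k_s,$$

in which $p_l$ is an exception on $e_{k_l}$ given $h_{l-1}$. Here $h_l=p_1\cup\dots\cup p_l$ and $h_0=\emptyset$. Put $b(H)=b(h_s)$.

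If $h$ assigns an endpoint of an edge, then all live patterns on that edge are collinear, and there is no exception. The edges of a history are therefore pairwise disjoint.

Set $k_0=0$ and $k_{s+1}=m+1$. The *cell* $Q(H)$ consists of the feasible solutions $x$ that extend $h_s$ and satisfy

$$x_{e_k}\in\Lambda_k(h_l)\qquad\text{whenever } k_l<k<k_{l+1},\quad 0\le l\le s. \tag{1}$$

The restrictions (1) are deliberately withheld from the bounding rule, which sees only the exceptions. This is what will allow us to integrate out the costs one edge at a time.

**Lemma 1** *Every feasible $x$ lies in $Q(H)$ for exactly one history $H$, and $b(H)\le f(x)$.*

*Proof* Scan the edges in order, starting with $h=\emptyset$. At each step $x$ extends $h$, so $x_{e_k}$ is live by (B1). If it lies in $\Lambda_k(h)$, continue. Otherwise it is an exception, which we append to the history and to $h$. The resulting cell contains $x$. The definition of a cell forces each of these decisions, so the history is unique. The inequality is (B1). □

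**Lemma 2** *For every nonempty cell, the variables split into fixed variables and blocks so that the cell is a product of at most $D$ options per block. On the cell, $f$ is a constant plus a sum of functions of single blocks. Hence a diagram of size at most $Dn$ represents precisely the cell, with path weights given by $f$.*

*Proof* On each edge, the definition of the cell allows a collinear set of patterns, either some $\Lambda_k(h_l)$ or some $\{p_l\}$. Call a variable *fixed* if the allowed patterns on some incident edge all give it the same value. The *blocks* are the connected components of the graph induced by the other variables.

On an edge inside a block, the allowed patterns lie on a line parallel to neither axis, so each endpoint determines the other. Thus any one variable determines its whole block, and a block has at most $D$ possible assignments.

A clique meets at most one block. After the fixed values are substituted, each edge condition and each term therefore involves at most one block. For each block, retain the assignments that satisfy its edge conditions and make its terms finite. The cell is the product of these options, and $f$ separates as claimed.

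Represent the fixed variables by one path, and each block by parallel paths, one per option. Give each path the corresponding summand of $f$ as its weight, and join these pieces in series. □

## 5 The Cube-Root Law

Let $L(\Gamma)$ be the number of histories with $b(H)\le b(\emptyset)+\Gamma$. To bound its expectation, we first examine a single three-way comparison.

**Lemma 3** *Fix $h$, an edge $\{i,j\}$ disjoint from $\operatorname{dom}h$, and noncollinear patterns $p,q,q'$ on that edge. Condition on all costs except $c_i,c_j$. This determines which patterns are live. If all three are live, then*

$$\bigl(b(h\cup p)-b(h\cup q),\ b(h\cup p)-b(h\cup q')\bigr) \tag{2}$$

*has density at most $\phi^2$.*

*Proof* By (B3), every pattern $v$ on the edge satisfies

$$b(h\cup v)=\sum_{l\in\operatorname{dom}h}c_lh_l+c_iv_i+c_jv_j+a_v, \tag{3}$$

where $a_v\in\mathbb R\cup\{+\infty\}$ depends only on costs outside $\operatorname{dom}h\cup\{i,j\}$. The pattern is live exactly when $a_v$ is finite. The vector (2) is an affine image of $(c_i,c_j)$, whose density is at most $\phi^2$. The matrix of this map has rows $p-q$ and $p-q'$, so its determinant is a nonzero integer. □

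**Lemma 4** *For every bounding rule and every $\Gamma\ge0$,*

$$\mathbb E\,L(\Gamma)\le\exp\bigl(2D^2\lambda(\Gamma)\bigr).$$

*Proof* If $m=0$, only the empty history exists. Assume $m\ge1$ and fix $\beta>0$. For a partial assignment $h$, an edge $e_k$ disjoint from $\operatorname{dom}h$, and a pattern $p$ on $e_k$, define

$$X(h,k,p)=\exp\Bigl(-\beta\bigl[b(h\cup p)-\min_q b(h\cup q)\bigr]\Bigr)$$

if $p$ is an exception given $h$, and $X(h,k,p)=0$ otherwise. This random variable has two useful properties.

First, it does not depend on the costs of the variables in $\operatorname{dom}h$. By (3), those costs shift all the values $b(h\cup q)$ equally.

Second, its conditional expectation, given all costs outside $e_k$, is at most $D^4\phi^2/\beta^2$. To see this, suppose that $p$ is an exception and $q,q'$ are the best two patterns. Then $p,q,q'$ are noncollinear, the vector (2) is some $(y,y')\ge0$, and $X=e^{-\beta\max(y,y')}$. By Lemma 3, a given pair $\{q,q'\}$ contributes at most

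$$\phi^2\int_0^\infty\!\!\int_0^\infty e^{-\beta\max(y,y')}\,dy\,dy'=\frac{2\phi^2}{\beta^2}.$$

There are at most $D^4/2$ such pairs.

Now fix any sequence $H=((k_1,p_1),\dots,(k_s,p_s))$ of patterns on pairwise disjoint edges with increasing indices. Put $X_l=X(h_{l-1},k_l,p_l)$. If $H$ is a history, then (B2) gives

$$b(h_l)-\min_q b(h_{l-1}\cup q)\le b(h_l)-b(h_{l-1}).$$

Summing over $l$ shows that

$$\mathbf 1\{H\text{ is a history}\}\,e^{-\beta(b(H)-b(\emptyset))}\le X_1X_2\cdots X_s.$$

By the first property, $X_2,\dots,X_s$ do not depend on the two costs on $e_{k_1}$. We integrate out these two costs and apply the second property:

$$\mathbb E[X_1\cdots X_s]\le\frac{D^4\phi^2}{\beta^2}\,\mathbb E[X_2\cdots X_s].$$

Repeating this with $e_{k_2},\dots,e_{k_s}$ gives $\mathbb E[X_1\cdots X_s]\le(D^4\phi^2/\beta^2)^s$.

There are at most $\binom ms D^{2s}$ sequences of length $s$. Consequently,

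$$\mathbb E\,L(\Gamma)\le e^{\beta\Gamma}\sum_{s=0}^m\binom ms\Bigl(\frac{D^6\phi^2}{\beta^2}\Bigr)^s\le\exp\Bigl(\beta\Gamma+\frac{mD^6\phi^2}{\beta^2}\Bigr).$$

For $\Gamma>0$, take $\beta=D^2(m\phi^2/\Gamma)^{1/3}$, which makes both summands equal to $D^2\lambda(\Gamma)$. For $\Gamma=0$, let $\beta\to\infty$. □

**Theorem 1** *Let (P) have domains of size at most $D$, an interaction graph with $m$ edges, and independent costs with densities at most $\phi$. Then $S(\Delta)$ is contained in a disjoint union of cells whose expected number is at most*

$$\exp\bigl(2D^2(m\phi^2\Delta^2)^{1/3}\bigr).$$

*There is a sound diagram whose expected size is at most $Dn$ times this quantity. Its paths represent distinct feasible solutions, and its path weights are given by $f$.*

*Proof* Use the exact rule, so that $b(\emptyset)=z^*$. By Lemma 1, the cells of the $L(\Delta)$ histories with $b(H)\le z^*+\Delta$ are disjoint and cover $S(\Delta)$. Take the diagram of Lemma 2 for each nonempty cell. Identify all the roots, and identify all the terminals. Lemma 4 bounds the expected size. □

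A long row adds many edges, but a few such rows can be handled separately if their coefficients are small. Suppose $\rho$ rows involve only integer variables and have integer coefficients, and all their partial sums lie in $[-W,W]$. Omit them from the interaction graph. Lemmas 1 and 4 still hold, since they use only (B1)–(B3). Lemma 2 describes a cell before these rows are imposed, and we impose them by recording their partial sums at each node. This multiplies the size by at most $(2W+1)^\rho$.

## 6 Algorithm for Mixed Integer Programs

Lemma 4 holds for any bounding rule. We can therefore generate the cells from linear relaxations and find the optimum along the way.

**Algorithm 1** Solves (P) and builds a sound diagram

1. Put the empty history in a queue, and set $U=\infty$.
2. While the queue contains a history with bound at most $U+\Delta$:
   - Remove a history $H$ of least bound.
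   - Compute the blocks and options of $Q(H)$. If the cell is nonempty, add it to the diagram and set $U=\min\{U,\min_{Q(H)}f\}$.
   - Insert every history that extends $H$ by one exception.

The minimum over a cell is found by choosing the cheapest option in each block. The sets in (1) for edges before the last exception are inherited from the parent history. One iteration thus needs at most $D^2m$ evaluations of $b$, at most $D$ evaluations of each term, and polynomial further work. For a mixed integer linear program, each evaluation is a linear program.

**Theorem 2** *Under the assumptions of Theorem 1, let $b$ be any bounding rule and let $\gamma=z^*-b(\emptyset)$ be its gap on the realized instance. Algorithm 1 finds $z^*$ and a sound diagram. For any $\eta\in(0,1)$, with probability at least $1-\eta$ the number of iterations is at most*

$$\eta^{-1}\exp\Bigl(2+4D^2\bigl(m\phi^2(\gamma+\Delta)^2\bigr)^{1/3}\Bigr).$$

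*Proof* Bounds do not decrease along a history, and $U\ge z^*$ throughout. Hence every history with bound at most $z^*+\Delta$ is processed, and the diagram is sound.

Fix an optimal solution. Until its history is processed, the queue contains an initial segment of that history, so only histories with bound at most $z^*$ are removed. Afterward $U=z^*$. The number of iterations is therefore exactly $L(\gamma+\Delta)$.

Since $\gamma$ is random, we need a bound that holds for all $\Gamma$ at once. We may assume $m\ge1$. For integers $i\ge1$, define $\Gamma_i$ by $2D^2\lambda(\Gamma_i)=i$, and put $Z=\sum_{i\ge1}e^{-2i}L(\Gamma_i)$. Lemma 4 gives $\mathbb EZ<1$, so $Z\le1/\eta$ with probability at least $1-\eta$. For any $\Gamma\ge0$, the least $i$ with $\Gamma_i\ge\Gamma$ satisfies $i\le1+2D^2\lambda(\Gamma)$, and $L(\Gamma)\le Ze^{2i}$. □

With $\Delta=0$ this is an exact optimization algorithm. Suppose $D$ and $\phi$ are bounded and $m=O(n)$. Outside an event of probability $1/n$, it solves only polynomially many linear programs whenever the integrality gap is $O(n^{-1/2}\log^{3/2}n)$.

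## 7 Lower Bounds

We now show that the exponent in Theorem 1 is optimal and that spurious solutions are needed to attain it. Both results apply to all diagrams as defined in Section 3.

Call the costs *standard* if they are all uniform on $[0,1/\phi]$, or all centered normal with peak density $\phi$. In both cases $\Pr(|c_j|\ge y)\le e^{-\phi y}$ for $y\ge0$. In the normal case this holds because $|c_j|$ has an increasing hazard rate that starts at $2\phi$.

The next lemma embeds an arbitrary small system among the near-optimal solutions.

**Lemma 5** *Let $0<\phi\Delta\le m$ and $k\le\frac1{64}(m\phi^2\Delta^2)^{1/3}$. Consider a satisfiable system of at most $2k$ linear inequalities in $y\in\{0,1\}^k$, each involving at most four variables. There is a mixed 0–1 linear program of polynomial size, with $m$ binary variables and at most $m$ edges, that has the following property under standard costs.*

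*With probability at least $1-(2/e)^k$, there are $k$ representative variables and solutions $x^y$, for $y\in\{0,1\}^k$, such that:*

- *the $x^y$ agree outside the representatives, and the $i$th representative equals $y_i$ for all $y$ or $1-y_i$ for all $y$;*
- *$x^y$ is feasible exactly when $y$ satisfies the system, and in that case $f(x^y)\le z^*+\Delta/2$.*

*Proof* Put $w=\lceil4k/(\phi\Delta)\rceil$, and replace each $y_i$ by the parity of its own group of $w$ binary variables. Each inequality becomes a term with values $0$ and $\infty$ on at most $4w$ variables. The numbers of edges and variables are both at most

$$16kw^2\le32k+512k^3/(\phi\Delta)^2\le m.$$

Here we used $k\le m/64$, which follows from $\phi\Delta\le m$. Add unconstrained binary variables until there are $m$.

To obtain a linear model, give each inequality private continuous variables, of cost zero, for its partial parities. Each step $v''=v\oplus v'$ is enforced by $|v-v'|\le v''\le\min\{v+v',2-v-v'\}$.

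Let $\bar x$ minimize $cx$ without constraints, so that $c\bar x\le z^*$. In group $i$, choose as representative a variable with the smallest $|c_j|$, and call this value $M_i$. Obtain $x^y$ from $\bar x$ by setting the representatives so that the parities equal $y$. If $x^y$ is feasible, then $f(x^y)\le z^*+\sum_iM_i$.

The $M_i$ are independent and satisfy $\Pr(M_i\ge \theta)\le e^{-w\phi\theta}$, so $\mathbb Ee^{w\phi M_i/2}\le2$. Therefore

$$\Pr\Bigl(\sum_iM_i>\Delta/2\Bigr)\le2^ke^{-w\phi\Delta/4}\le(2/e)^k.\qquad□$$

We use two facts about 3-regular graphs. By Bollobás [6], there is a constant $\alpha_0\in(0,1)$ such that, for every large even $k$, some 3-regular graph on $k$ vertices has at least $\alpha_0k$ edges across every bisection. We call it an *expander*. Also, every vertex set in a 3-regular graph contains at least a tenth of its vertices at pairwise distance at least 3, by greedy selection.

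**Theorem 3** *There are constants $\alpha,\lambda_0>0$ with the following property. Suppose $\phi\Delta\le m$ and $\lambda=(m\phi^2\Delta^2)^{1/3}\ge\lambda_0$. Then there is a mixed 0–1 linear program with $m$ binary variables and at most $m$ edges for which, under standard costs, with probability at least $1-e^{-\alpha\lambda}$ every sound diagram has size at least $e^{\alpha\lambda}$.*

*Proof* Let $k$ be the largest even integer not exceeding $\lambda/64$. Apply Lemma 5 to the inequalities $y_i+y_j\le1$ on the edges of an expander with $k$ vertices, and assume that its event occurs.

Take any sound diagram. For each stable set $I$, choose a path of weight $f(x^I)$ that represents $x^I$. Let $u(I)$ be its first node at which $k/2$ representatives have been assigned.

Fix a node $u$ of this kind. It determines the set $A$ of assigned representatives. If $u(I)=u(I')=u$, exchange the tails of the two paths at $u$. The new paths have total weight at most $2z^*+\Delta$, and each weighs at least $z^*$. Each therefore weighs at most $z^*+\Delta$ and represents a feasible solution. Thus $(I\cap A)\cup(I'\setminus A)$ is stable.

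It follows that every expander edge leaving $A$ has an endpoint that belongs to no $I$ with $u(I)=u$. There are at least $\alpha_0k/3$ such endpoints, and at least $\alpha_0k/30$ of them are at pairwise distance at least 3.

Generate a random stable set $I$ by marking each vertex independently with probability $1/2$ and keeping the marked vertices that have no marked neighbor. Each vertex lies in $I$ with probability $1/16$. These events are independent for vertices at pairwise distance at least 3. Hence

$$\Pr(u(I)=u)\le(15/16)^{\alpha_0k/30},$$

and the diagram has at least $(16/15)^{\alpha_0k/30}$ nonterminal nodes. □

For uniform costs we have $\bar x=0$, so parity can be replaced by disjunction in this proof. The hard instance is then a pure vertex packing problem with two variables per row.

**Theorem 4** *Consider $\min\{cx: x\in\{0,1\}^n\}$, for which $m=0$, with costs uniform on $[0,1/\phi]$. If $\phi\Delta\le n/20$ and $n\phi\Delta$ is sufficiently large, the smallest exact diagram has expected size at least $2^{\sqrt{n\phi\Delta}/40}$.*

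*Proof* Rescale so that $\phi=1$, and note that $z^*=0$. Let $k$ be the least even integer with $k\ge\sqrt{n\Delta}$. Put $\tau=4\Delta/k<1$ and $\varepsilon=\tau2^{-k/2}$.

Since $n\tau\ge3k$, with probability at least $1/2$ there are at least $k$ costs below $\tau$. Condition on the set of their indices and select the first $k$. The selected costs are independent and uniform on $[0,\tau]$.

Call a set of $k/2$ selected variables *tight* if its cost lies in $(\Delta-\varepsilon,\Delta]$, and let $T$ count the tight sets. The cost of a given set has a symmetric unimodal density on $[0,2\Delta]$, bounded by $1/\tau$. The set is therefore tight with probability between $\varepsilon/(2\Delta)$ and $\varepsilon/\tau$. Each of two distinct sets contains a variable missing from the other, so both are tight with probability at most $(\varepsilon/\tau)^2$. Thus

$$\mathbb ET\ge2^{k/2}/k^2,\qquad \mathbb ET^2\le2^{k+1}.$$

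By the Paley–Zygmund inequality, $T\ge2^{k/2}/(2k^2)$ with probability at least $1/(8k^4)$.

For large $k$, at most $2^{0.35k}$ nonzero vectors $v\in\{0,\pm1\}^k$ on the selected variables have support of size at most $\lceil k/20\rceil$. Each satisfies $|cv|\le\varepsilon$ with probability at most $2^{1-k/2}$. With conditional probability at least $1/(9k^4)$, the bound on $T$ therefore holds and all these vectors satisfy $|cv|>\varepsilon$.

On this event, take an exact diagram and choose a path for each tight set. Cut the path into 20 segments, at the first nodes where $\lceil ik/20\rceil$ selected variables have been assigned, for $i=1,\dots,19$.

Suppose two tight sets have the same 19 cut nodes. They differ on some segment, and their costs $cx$ on it differ by more than $\varepsilon$. Splicing the costlier segment into the other path produces a solution of cost above $\Delta$, contrary to exactness. The size is thus at least $T^{1/19}$. Its expectation is at least

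$$\frac1{18k^4}\Bigl(\frac{2^{k/2}}{2k^2}\Bigr)^{1/19}\ge2^{k/40}$$

for large $k$. □

## 8 Deterministic and Ordered Diagrams

In this section all integer variables are binary. Call an edge *active* if the solutions in $S(\Delta)$ take at least three patterns on it. Let $a$ be the number of active edges.

**Lemma 6** $\mathbb Ea\le12\lambda^3$.

*Proof* On an active edge, some three patterns have exact bounds in $[z^*,z^*+\Delta]$. The corresponding vector (2), with $h=\emptyset$, lies in the hexagon $|y|,|y'|,|y-y'|\le\Delta$, which has area $3\Delta^2$. Apply Lemma 3 to the four triples of patterns on each edge. □

**Theorem 5** *For binary variables and any $\eta\in(0,1)$, with probability at least $1-\eta$ there is a deterministic sound diagram of size at most*

$$n\exp\bigl(C_\eta(1+\lambda)\log(2+\lambda)\bigr),$$

*where $C_\eta$ depends only on $\eta$.*

*Proof* Let $L$ be the number of cells in Theorem 1. We route the solutions in $S(\Delta)$ down from the root. For a set $R$ of assigned variables, its *boundary* consists of those with an unassigned neighbor. We maintain the invariant that all paths into a node agree on the boundary.

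The diagram is a union of *spines*, the first of which starts at the root. A spine starts at one node, whose solutions meet, say, $\ell$ cells. Each of its layers has one or two nodes with the same set $R$. If there are two, they disagree on the boundary. The next layer is formed as follows.

1. If there are two nodes, choose a boundary variable $i$ on which they disagree and an unassigned neighbor $j$ of $i$. Otherwise choose any unassigned $j$.
2. Give each node a child for every value of $x_j$ that occurs among its solutions.
3. If there are more than two children, keep the two whose solutions meet the most cells. Each other child starts a new spine.
4. Merge the kept children if they agree on the new boundary.

All nodes at which every variable is assigned are identified with $t$.

An arc assigning $x_j$ receives weight $c_jx_j$ plus the terms whose scopes it completes. The other variables of those terms lie on the boundary at its tail, so this weight is well defined. It is finite because a feasible solution uses the arc. Every path therefore has weight $f$, and the diagram is sound.

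When there are more than two children, they carry distinct patterns on $\{i,j\}$, so this edge is active. A cell allows at most two patterns on an edge and thus meets at most two children. A child that is not kept consequently meets at most $2\ell/3$ cells.

Spines are therefore nested to depth at most $\log_{3/2}L$. Each has at most $4n$ arcs. Each uses a given edge at most once in step 1, and so starts at most $2a$ others. The size is at most $4n(2a+1)^{\log_{3/2}L}$. By Markov's inequality, $a\le24\lambda^3/\eta$ and $L\le2e^{8\lambda}/\eta$ hold together with probability at least $1-\eta$. □

**Theorem 6** *For binary variables, some variable order, depending on $c$, admits an ordered sound diagram of size at most $2n4^a$. With probability at least $1-\eta$, this is at most $2n\cdot4^{12\lambda^3/\eta}$.*

*Proof* Call a variable *frozen* if it is constant on $S(\Delta)$. Divide the other variables into components connected by inactive edges. On such an edge each endpoint determines the other, so a component takes exactly two assignments on $S(\Delta)$. At most $2a$ components touch an active edge. Call their union the *core*.

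Place the frozen variables and the core first. Represent the at most $4^a$ assignments that $S(\Delta)$ induces on them by a tree, and merge its leaves. Append two parallel paths for each remaining component.

A remaining component has only frozen neighbors outside itself. Each term can thus be charged to one of these pieces, and it is finite on every path of that piece. All path weights equal $f$, and all of $S(\Delta)$ is represented. The last claim follows from Lemma 6 and Markov's inequality. □

For a pure 0–1 program, the minimal sound-reduced diagram of [22] is smallest for its order and so inherits this bound. In particular, it has linear size with any prescribed probability below 1 when $\phi\Delta=O(m^{-1/2})$.

At larger tolerances a common order can be much worse. The following example is quadratic, and it becomes a mixed integer linear program with the same interaction graph when each product is modeled by a continuous variable.

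**Theorem 7** *For arbitrarily large $N$, there is an unconstrained quadratic 0–1 problem with $O(N)$ variables and $O(N\log N)$ edges that has the following property. For linear costs uniform on $[0,1]$ and $\Delta=6\sqrt N$, with probability at least $0.99$ every ordered sound diagram has size $2^{\Omega(N^{3/4})}$, although $\lambda=O(N^{2/3}\log^{1/3}N)$.*

*Proof* Let $N=16^\ell$. Take a variable $x_i$ for each vertex of an expander $G$ on $N$ vertices, and further variables $s_1,\dots,s_\ell$. Put $\theta(s)=\sum_l2^{-l}s_l$, which ranges over the multiples of $N^{-1/4}$ in $[0,1)$. Define

$$f=\sum_i\bigl(c_i-\theta(s)\bigr)x_i+\frac N2\theta(s)^2+\frac1N\sum_{ij\in G}x_ix_j+\sum_lc'_ls_l .$$

Let $F$ be the empirical distribution function of the $c_i$. For fixed $s$, the first two summands are minimized by setting $x_i=1$ exactly when $c_i<\theta(s)$. Their minimum is $N\int_0^{\theta(s)}(y-F(y))\,dy$.

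The inequality $\Pr(\sup_{y\in[0,1]}|F(y)-y|>\varepsilon)\le2e^{-2N\varepsilon^2}$ of [17] shows that, with probability at least $0.99$, all these minima lie in $[-2\sqrt N,2\sqrt N]$. Then $z^*\ge-2\sqrt N$.

Take any ordered sound diagram, and consider a layer at which half of the $x_i$ have been assigned. At least $\alpha_0N/30$ assigned vertices have an unassigned neighbor in $G$ and lie at pairwise distance at least 3 in $G$. For some $s$, we can choose $K=\lfloor\alpha_0N^{3/4}/30\rfloor$ of them with costs in $[\theta(s),\theta(s)+N^{-1/4})$.

Start from the minimizer for this $s$, and give the chosen variables all $2^K$ assignments. Each resulting solution, even after one further $x_j$ is flipped, has value at most

$$2\sqrt N+KN^{-1/4}+1+\tfrac32+\ell\le4\sqrt N,$$

and is therefore $\Delta$-optimal.

Suppose two of these solutions reach the same node of the layer. They differ at a chosen vertex $i$. Let $j$ be an unassigned neighbor of $i$ in $G$. The two solutions agree on all variables after the layer, so flipping $x_j$ changes their path weights equally. However, $i$ is the only chosen neighbor of $j$, so the two changes in $f$ differ by $1/N$. This contradicts soundness, and the layer has at least $2^K$ nodes. □

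## 9 Postoptimality Analysis

The diagram of Theorem 1 answers postoptimality queries by shortest paths, as in [22]. To restrict the domains of some variables, we delete the conflicting arcs. A $\delta$-optimal solution survives, for $\delta\le\Delta$, exactly when a path of weight at most $z^*+\delta$ remains. The values that a variable takes in $\delta$-optimal solutions are read from the arcs on such paths. Each of these queries takes time linear in the size of the diagram.

One may ask whether another data structure could remain polynomial at much larger tolerances. An *extension query* asks whether a given partial assignment extends to a $\Delta$-optimal solution. Any structure with polynomially many bits and polynomial query time yields a polynomial-size Boolean circuit for these queries, however long it took to build. Lemma 5 combines with a standard argument from knowledge compilation [21] to limit all such structures.

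**Theorem 8** *Fix $\zeta\in(0,1]$ and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a sequence of mixed 0–1 linear programs of polynomial size, with $m$ binary variables and at most $m$ edges, that has the following property under standard costs and $\phi\Delta=m^{\zeta-1/2}$. For no polynomial $P$ is it true that, for all large $m$, with probability at least $1/2$ a circuit of size $P(m)$ answers all extension queries.*

*Proof* Take $N$ Boolean variables and a selector for each of the $8\binom N3$ clauses on three of them. For each clause, require its selector to be at most the sum of its literals. This system is satisfiable and has $k=N+8\binom N3$ variables. Choose the largest $N$ with $k\le m^{2\zeta/3}/64$ and apply Lemma 5. Then $m$ is polynomial in $N$, and every large $N$ occurs.

If $P$ existed, then for each large $m$ some cost vector would satisfy both the event of Lemma 5 and the circuit bound. Fix that vector and its circuit. Given a 3-CNF formula, fix all nonrepresentatives as in the solutions $x^y$, and set the representatives of the selectors to encode the formula. This partial assignment extends to a $\Delta$-optimal solution exactly when the formula is satisfiable. Thus 3-SAT would have polynomial-size circuits. □

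Under this assumption, no data structure improves by a power of $m$ on the tolerance $m^{-1/2}/\phi$ up to which sound diagrams have linear size.

## 10 Conclusion

For bounded domains and perturbed costs, the worst-case size of a sound diagram is exponential in $(m\phi^2\Delta^2)^{1/3}$, apart from a factor $O(n)$, whenever $\phi\Delta\le m$. The upper bound is attained by a list of cells, each of which displays a set of changes that can be made independently. The cells accommodate continuous variables and can be found with linear relaxations, at a cost that also depends on the integrality gap.

The bound is weak when long rows or large connected sets of continuous variables make the interaction graph dense, and we have not tested the algorithm computationally. Three theoretical questions remain. The instances of Theorem 3 have unbounded degree, so a smaller exponent may hold for graphs of bounded degree. The logarithm in Theorem 5 may be removable. Finally, Theorem 7 uses a nonlinear or mixed objective, and we have not determined the worst-case size of ordered diagrams for pure integer linear programs.
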